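\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Jwo}{J_{\rm soc}^{\rm wo}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf A Saddle Point Proof of Robust Social Optimality in Mean Field LQG Control with Volatility Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Huang, Wang and Yong on asymptotic robust social optimality in mean field linear-quadratic-Gaussian (LQG) control, where an adversary chooses the volatility of the common noise. We assume nonnegative state weights, positive control and penalty weights, data adapted to the common noise, and a social cost that is uniformly concave in the volatility. We observe that the correction terms in their open-loop strategies vanish. One application of It\^o's formula then shows that these strategies and the limiting worst-case volatility form an approximate saddle point of the $N$-agent cost. The loss per agent is $O(1/N)$, which improves the original $O(1/\sqrt N)$ and is sharp in general. The additional convexity and solvability hypotheses of the original theorem are shown to hold automatically.
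\end{abstract}

\section{Introduction}

\subsection{Social optima in large populations}

In a mean field social optimum problem, $N$ agents interact through their average state and cooperate to minimize the sum of their costs. The exact optimum generally requires each agent to observe the whole population. One therefore looks for decentralized strategies whose loss per agent tends to zero as $N\to\infty$.

Huang, Caines and Malham\'e \cite{HCM12} constructed such strategies for LQG models by person-by-person optimization, with a loss of order $N^{-1/2}$. Carmona and Delarue \cite{CD15} obtained nearly optimal strategies for convex nonlinear models from the adjoint process of a McKean--Vlasov control problem. For linear-quadratic models without an adversary, the order $N^{-1}$ was reached through Riccati equations by Arabneydi and Mahajan \cite{AM16} and by Huang and Yang \cite{HY21}.

\subsection{Uncertain volatility of the common noise}

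Model uncertainty can be represented by an adversary who chooses a disturbance and pays a quadratic penalty for it \cite{BB95}. Social optima with a common uncertain drift are studied in \cite{WHZ21,XWH21}. Wang and Liang \cite{WL20} treat individual drift disturbances, without common noise. For a recent min--max theory of mean field control, see \cite{DL26}.

Huang, Wang and Yong \cite{HWY} let the adversary choose the volatility of the common noise, using the information of all agents. They design decentralized strategies by a two-step duality procedure. Their main theorem (Theorem 8 in Section 7 of the arXiv version) bounds the worst-case loss per agent by $O(N^{-1/2})$. We reprove this theorem for the same strategies and the same classes of competitors and disturbances.

\subsection{Outline of the proof and comparison}

The proof in \cite{HWY}, the only earlier one known to us, first maximizes over the volatility. The resulting worst-case cost is described by a fully coupled forward-backward stochastic differential equation (FBSDE) whose dimension grows with $N$. We keep the control and the volatility as independent variables. This has the following effects.

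\medskip
(i) The worst-case volatility of the $N$-agent problem is never computed. No coupled $N$-agent FBSDE appears, so no stability estimate for one is needed.

\medskip
(ii) The terms produced by the two-step duality turn out to be zero. A single adjoint equation then serves both the team and the adversary.

\medskip
(iii) The operator representation of the worst-case cost and the comparison of Fr\'echet derivatives are replaced by the expansion of a square. Its linear term involves only two averages of conditionally independent centered variables.

\medskip
(iv) The quadratic term absorbs the linear term. This makes a priori bounds on the competing controls unnecessary, and it squares the error.

\medskip
The general principles used here are known. That stationarity and convexity-concavity give an open-loop saddle point is standard for linear-quadratic games; see \cite{SY14}, and \cite{SWW21} for the mean field case and the Hilbert space method. Comparing arbitrary $N$-agent controls with the decentralized ones through limiting adjoint processes goes back to \cite{HCM12,CD15}. The closest work in approach is \cite{WL20}, which uses convexity-concavity to verify robust social optimality in its drift model. What we add is the cancellation in (ii) and the resulting direct argument for volatility uncertainty.

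Under the sign and adaptedness conditions (H1) and the uniform concavity condition (H2$'$) of Section 2, our results are as follows.

\medskip
(1) The theorem of \cite{HWY} holds with a loss of $O(1/N)$ per agent (Theorem \ref{main}).

\medskip
(2) Its convexity and solvability hypotheses are automatically satisfied (Proposition \ref{wp}).

\medskip
(3) For these strategies, the order $1/N$ cannot be improved in general (Example \ref{ex}).

\medskip
Section 2 states the problem. Section 3 records elementary properties of the cost, and Section 4 recalls and reduces the strategies. Section 5 proves (2) and is not used in the proof of (1). Section 6 proves (1) and (3), and Section 7 closes with comments on scope.

\section{Problem formulation}

Let $W_0,W_1,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$. The augmented filtrations generated by all of them, by $W_0$, and by $(W_0,W_i)$ are denoted by $\F$, $\F^0$ and $\F^{0,i}$. For a filtration $\mathbb G$, let $L^2_{\mathbb G}(0,T;\R^\ell)$ be the space of $\mathbb G$-progressive processes with $\|\phi\|^2:=\E\int_0^T|\phi|^2dt<\infty$. We write $|z|_M^2=z^TMz$ and $\E^0=\E[\,\cdot\,|\mathcal F^0_T]$. For an $N$-tuple of processes,
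$$\phi^{(N)}=\frac1N\sum_{i=1}^N\phi_i,\qquad \|\phi\|_N^2=\frac1N\sum_{i=1}^N\|\phi_i\|^2 .$$
The constants $c,c_1$ never depend on $N$.

Agent $i$ has the state equation
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+f)dt+(Du_i+\sigma)dW_i+(C_0x_i+D_0u_i+\sigma_0)dW_0,\qquad x_i(0)=x_0\in\R^n,
\end{equation}
and the cost
$$J_i=\frac12\E\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt+\frac12\E|x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0|_G^2 .$$
Put $\cU_c^\ell=L^2_\F(0,T;\R^\ell)$. Centralized controls $u_i$ range over $\cU_c^r$, and the unknown volatility $\sigma_0$ ranges over $\cU_c^n$. The social cost and its worst case are
$$J_{\rm soc}^{(N)}(u,\sigma_0)=\sum_{i=1}^N\Big(J_i-\frac12\E\int_0^T|\sigma_0|_{R_0}^2dt\Big),\qquad
\Jwo(u)=\sup_{\sigma_0\in\cU_c^n}J_{\rm soc}^{(N)}(u,\sigma_0).$$
The team seeks to minimize $\Jwo$ with decentralized controls. Those considered below are open-loop processes in $L^2_{\F^{0,i}}(0,T;\R^r)$, so they belong to the decentralized class of \cite{HWY}. Set
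\begin{align*}
\Xi_1&=\Gamma^TQ+Q\Gamma-\Gamma^TQ\Gamma,&\Xi_2&=(I-\Gamma)^TQ\eta,&\bar Q&=Q-\Xi_1=(I-\Gamma)^TQ(I-\Gamma),\\
\Xi_1^G&=\Gamma_0^TG+G\Gamma_0-\Gamma_0^TG\Gamma_0,&\Xi_2^G&=(I-\Gamma_0)^TG\eta_0,&\bar G&=G-\Xi_1^G=(I-\Gamma_0)^TG(I-\Gamma_0).
\end{align*}
We use the following hypotheses, labelled as in \cite{HWY}.

\medskip
\textbf{(H1)} The coefficient matrices are constant, with $Q,G\ges0$ and $R,R_0>0$. The data satisfy $f,\sigma,\eta\in\cU_c^n$ and $\eta_0\in L^2(\mathcal F_T;\R^n)$. Moreover $f,\sigma,\Xi_2$ are $\F^0$-progressive, $\Xi_2^G$ is $\mathcal F_T^0$-measurable, and these four do not depend on $N$.

\medskip
\textbf{(H2$'$)} $J_{\rm soc}^{(N)}(u,\sigma_0)$ is uniformly concave in $\sigma_0\in\cU_c^n$.

\begin{remark}\label{data}\rm
The last sentence of (H1) is implicit in \cite{HWY}, whose consistency system \eqref{cc} is driven by $(W_0,W_i)$ alone and is the same for all agents. Indeed, $f,\sigma,\Xi_2,\Xi_2^G$ can be read off from a solution of that system. If it has an $\F^{0,i}$-adapted solution for $i=1,2$, these data are adapted to both $\F^{0,1}$ and $\F^{0,2}$, and hence to $\F^0$. Example \ref{ex}(b) shows that the theorem fails if general $\F$-adapted data and solutions are allowed.
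\end{remark}

Besides It\^o's formula, we use two textbook facts. First, linear stochastic differential equations and linear backward equations (BSDEs) with constant coefficients and square-integrable data have unique square-integrable solutions, which depend continuously on the data \cite[Chapters 1 and 7]{YZ99}. Second, if $a,b_0,\dots,b_N\in\cU_c^n$ and $\phi(0)$ is constant, then \cite[Chapter 5]{X08}
\begin{equation}\label{cond}
d\phi=a\,dt+\sum_{j=0}^Nb_j\,dW_j\quad\Longrightarrow\quad d\,\E^0[\phi]=\E^0[a]\,dt+\E^0[b_0]\,dW_0 .
\end{equation}
Here $\E^0[\phi(t)]=\E[\phi(t)|\mathcal F_t^0]$, and progressive versions are understood.

\section{The cost as a function of control and volatility}

Write $\cJ=J_{\rm soc}^{(N)}/N$. If $(u,\sigma_0)$ is changed by $(v,s)\in(\cU_c^r)^N\times\cU_c^n$, then $x_i$ changes by the solution of
\begin{equation}\label{xi}
d\xi_i=(A\xi_i+Bv_i)dt+Dv_i\,dW_i+(C_0\xi_i+D_0v_i+s)dW_0,\qquad\xi_i(0)=0 .
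\end{equation}
Gronwall's inequality gives $\E|\xi_i(t)|^2\les c(\|v_i\|^2+\|s\|^2)$, so by Jensen's inequality
\begin{equation}\label{gron}
\sup_{0\les t\les T}\E|\xi^{(N)}(t)|^2\les c\big(\|v\|_N^2+\|s\|^2\big).
\end{equation}
The part of the change in $\cJ$ that is quadratic in $(v,s)$ is
$$\cJ^0(v,s)=\frac1{2N}\sum_{i=1}^N\E\Big[\int_0^T\big(|\xi_i-\Gamma\xi^{(N)}|_Q^2+|v_i|_R^2-|s|_{R_0}^2\big)dt+|\xi_i(T)-\Gamma_0\xi^{(N)}(T)|_G^2\Big].$$
Thus (H2$'$) means that $\cJ^0(0,s)\les-\frac\delta2\|s\|^2$ for some $\delta>0$. We check that $\delta$ need not depend on $N$.

\begin{lemma}\label{coer}
Under {\rm(H1)} and {\rm(H2$'$)}, there is $\delta>0$ such that for all $N$, $v$ and $s$,
$$\cJ^0(v,0)\ges\frac\delta2\|v\|_N^2,\qquad \cJ^0(0,s)\les-\frac\delta2\|s\|^2 .$$
\end{lemma}

\emph{Proof.} The first bound holds for every $\delta\les\lambda_{\min}(R)$, because $Q,G\ges0$. When $v=0$, all the $\xi_i$ equal the solution of $d\xi=A\xi\,dt+(C_0\xi+s)dW_0$, $\xi(0)=0$. The second bound then reads
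\begin{equation}\label{conc}
\E\int_0^T\big(|s|_{R_0}^2-|\xi|_{\bar Q}^2\big)dt-\E|\xi(T)|_{\bar G}^2\ges\delta\|s\|^2 .
\end{equation}
For $\F^0$-progressive $s$ this inequality does not involve $N$, and (H2$'$) supplies a $\delta$. For general $s$, condition on the paths of $W_1,\dots,W_N$. Then $W_0$ is still a Brownian motion, $s$ becomes $\F^0$-progressive, and $\xi$ solves the same equation. So \eqref{conc} holds conditionally with the same $\delta$, and we take expectations. \hfill$\Box$

\medskip
We also record the usual duality formula. Suppose that $dk=-(A^Tk+C_0^T\zeta^0+q)dt+\zeta^0dW_0+\zeta\,dW_i$, with all processes in $\cU_c^n$. It\^o's formula for $\langle k,\xi_i\rangle$ gives
\begin{equation}\label{dual}
\E\int_0^T\langle q,\xi_i\rangle dt+\E\langle k(T),\xi_i(T)\rangle
=\E\int_0^T\big(\langle B^Tk+D_0^T\zeta^0+D^T\zeta,v_i\rangle+\langle\zeta^0,s\rangle\big)dt .
\end{equation}
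The stochastic integrals have mean zero, since $k$ and $\xi_i$ have square-integrable suprema.

\section{The decentralized strategies and their reduction}

We recall the construction in \cite[Section 5]{HWY}, with some terms collected. For $\hat u\in L^2_{\F^0}(0,T;\R^r)$, the \emph{off-line system} for the $\F^0$-progressive unknowns $(\hat x,\hat p,\hat\beta_0,y,z,h)$ is
\begin{equation}\label{off}
\left\{\begin{aligned}
d\hat x&=(A\hat x+B\hat u+f)dt+(C_0\hat x+D_0\hat u-R_0^{-1}\hat\beta_0)dW_0,&\hat x(0)&=x_0,\\
d\hat p&=-(A^T\hat p+C_0^T\hat\beta_0-\bar Q\hat x+\Xi_2)dt+\hat\beta_0\,dW_0,&\hat p(T)&=-\bar G\hat x(T)+\Xi_2^G,\\
dy&=-(A^Ty+C_0^Tz+\bar Q\hat x-\Xi_2+\bar Qh-\mathcal K)dt+z\,dW_0,&y(T)&=\bar G\hat x(T)-\Xi_2^G,\\
dh&=Ah\,dt+g\,dW_0,&h(0)&=0,
\end{aligned}\right.
\end{equation}
where
$$g=(I+R_0^{-1}\bar G)^{-1}\big(C_0h+R_0^{-1}(z+\hat\beta_0)\big),\qquad \mathcal K=A^T\bar Gh+\bar GAh+C_0^T\bar Gg .$$
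The inverse exists because $R_0+\bar G>0$. The system is linear, so uniqueness for one $\hat u$ implies uniqueness for all. The strategies are
\begin{equation}\label{law}
\check u_i=-R^{-1}\big(B^T(k_i+\bar Gh)+D_0^T(\zeta_i^0+\bar Gg)+D^T\zeta_i\big),
\end{equation}
where the $\F^{0,i}$-progressive processes $(\check x_i,k_i,\zeta_i^0,\zeta_i)$ are determined by the \emph{consistency system}
\begin{equation}\label{cc}
\left\{\begin{aligned}
&\check x_i\text{ solves \eqref{state} with }u_i=\check u_i\text{ and }\sigma_0=\hat\sigma_0:=-R_0^{-1}\hat\beta_0,\qquad\hat x=\E^0[\check x_i],\\
&dk_i=-(A^Tk_i+C_0^T\zeta_i^0+Q\check x_i-\Xi_1\hat x-\Xi_2+\bar Qh+\mathcal K)dt+\zeta_i^0dW_0+\zeta_i\,dW_i,\\
&k_i(T)=G\check x_i(T)-\Xi_1^G\hat x(T)-\Xi_2^G,\\
&(\hat p,\hat\beta_0,y,z,h)\text{ satisfies the last three equations of \eqref{off}.}
\end{aligned}\right.
\end{equation}
All solutions are required to be square-integrable. System \eqref{cc} does not involve $N$, and each agent evaluates the same solution on its own pair $(W_0,W_i)$. Hence, given $\mathcal F_T^0$, the pairs $(\check x_i,\zeta_i^0)$ are independent and identically distributed.

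The processes $y,z,h$ are the output of the two-step duality. The next lemma removes them.

\begin{lemma}\label{red}
Let {\rm(H1)} hold, and suppose that \eqref{off} has at most one solution. Then every solution of \eqref{cc} satisfies $h=g=0$ and $(y,z)=(-\hat p,-\hat\beta_0)=\E^0[(k_i,\zeta_i^0)]$. Consequently
\begin{equation}\label{rs}
\left\{\begin{aligned}
&\check x_i\text{ solves \eqref{state} with }(u_i,\sigma_0)=(\check u_i,\hat\sigma_0),\qquad\hat x=\E^0[\check x_i],\\
&dk_i=-(A^Tk_i+C_0^T\zeta_i^0+Q\check x_i-\Xi_1\hat x-\Xi_2)dt+\zeta_i^0dW_0+\zeta_i\,dW_i,\\
&k_i(T)=G\check x_i(T)-\Xi_1^G\hat x(T)-\Xi_2^G,\\
&R\check u_i+B^Tk_i+D_0^T\zeta_i^0+D^T\zeta_i=0,\qquad R_0\hat\sigma_0=\E^0[\zeta_i^0].
\end{aligned}\right.
\end{equation}
\end{lemma}

\emph{Proof.} By \eqref{cond}, $(\hat x,\hat p,\hat\beta_0,y,z,h)$ solves \eqref{off} with $\hat u=\E^0[\check u_i]$. So does $(\hat x,\hat p,\hat\beta_0,-\hat p,-\hat\beta_0,0)$: for this choice $g=\mathcal K=0$, and the third equation is the negative of the second. By uniqueness the two solutions coincide.

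Now apply \eqref{cond} to $k_i$. With $\hat x$ given and $h=\mathcal K=0$, the pair $\E^0[(k_i,\zeta_i^0)]$ solves the same linear BSDE as $(y,z)$, and so equals it. \hfill$\Box$

\section{Well-posedness of the consistency system}

The theorem in \cite{HWY} also assumes that \eqref{off} and \eqref{cc} are uniquely solvable, and that

\medskip
\textbf{(H3)} $\Jwo$ is convex in $u$.

\medskip\noindent
This section shows that these assumptions are redundant. A reader interested only in the original theorem may go on to Section 6.

\begin{proposition}\label{wp}
Under {\rm(H1)} and {\rm(H2$'$)}, condition {\rm(H3)} holds, \eqref{off} has a unique solution for each $\hat u$, and \eqref{cc} has a unique solution.
\end{proposition}

\emph{Proof.} As a supremum of convex functions of $u$, $\Jwo$ is convex.

\emph{The reduced system.} Fix $i$, and let $\mathcal H=L^2_{\F^{0,i}}(0,T;\R^r)\times L^2_{\F^0}(0,T;\R^n)$. For $(u_i,\sigma_0)\in\mathcal H$, solve \eqref{state}. Then solve the BSDE in \eqref{rs} with $x_i,\E^0[x_i]$ in place of $\check x_i,\hat x$, and call its solution $(k,\zeta^0,\zeta)$. The map
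$$\Phi(u_i,\sigma_0)=\big(Ru_i+B^Tk+D_0^T\zeta^0+D^T\zeta,\ \ R_0\sigma_0-\E^0[\zeta^0]\big)$$
is continuous and affine on $\mathcal H$, and its zeros are the solutions of \eqref{rs}. Let $\Phi_0$ be its linear part. The bilinear form
$$b(\phi,\psi)=\E\int_0^T\langle Q\phi-\Xi_1\E^0[\phi],\psi\rangle dt+\E\langle G\phi(T)-\Xi_1^G\E^0[\phi(T)],\psi(T)\rangle$$
is symmetric, and
$$b(\phi,\phi)=\E\int_0^T|\phi-\Gamma\E^0[\phi]|_Q^2dt+\E|\phi(T)-\Gamma_0\E^0[\phi(T)]|_G^2\ges0 .$$
For $(v_i,s)\in\mathcal H$, let $\xi'$ and $\xi''$ solve \eqref{xi} with inputs $(v_i,0)$ and $(0,s)$. Apply \eqref{dual}, with input $(v_i,-s)$, to the adjoint process appearing in $\Phi_0(v_i,s)$. This gives
$$\langle\Phi_0(v_i,s),(v_i,s)\rangle_{\mathcal H}=\E\int_0^T\big(|v_i|_R^2+|s|_{R_0}^2\big)dt+b(\xi'+\xi'',\xi'-\xi'').$$
The last term equals $b(\xi',\xi')-b(\xi'',\xi'')$, and $\xi''$ is $\F^0$-adapted. By \eqref{conc}, the right side is therefore at least $\delta(\|v_i\|^2+\|s\|^2)$. By the Lax--Milgram theorem, $\Phi$ has exactly one zero.

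\emph{The off-line system.} By \eqref{cond}, solving the first two equations of \eqref{off} amounts to finding $\sigma_0$ at which the second component of $\Phi(\hat u,\sigma_0)$ vanishes. The correspondence is $\hat x=\E^0[x_i]$ and $(\hat p,\hat\beta_0)=-\E^0[(k,\zeta^0)]$. The preceding bound with $v_i=0$ and the Lax--Milgram theorem give exactly one such $\sigma_0$.

The last two equations are solved by $(y,z,h)=(-\hat p,-\hat\beta_0,0)$. Given any solution, put $P=y+\hat p-\bar Gh$ and $s=R_0^{-1}(z+\hat\beta_0-\bar Gg)$. Then $g=C_0h+s$, so $h$ solves \eqref{xi} with input $(0,s)$, and
$$dP=-(A^TP+C_0^TR_0s+\bar Qh)dt+R_0s\,dW_0,\qquad P(T)=-\bar Gh(T).$$
By \eqref{dual} and \eqref{conc},
$$0\ges-\E|h(T)|_{\bar G}^2=\E\int_0^T\big(|s|_{R_0}^2-|h|_{\bar Q}^2\big)dt\ges\delta\|s\|^2 .$$
Hence $s$, $h$, $g$ and $P$ vanish, which proves uniqueness.

\emph{The consistency system.} By Lemma \ref{red}, every solution of \eqref{cc} is determined by the unique solution of \eqref{rs}. Conversely, by \eqref{cond}, the formulas in that lemma turn the solution of \eqref{rs} into a solution of \eqref{cc}. \hfill$\Box$

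\section{Asymptotic optimality}

\begin{definition}\rm
Following \cite{HWY}, we call $\check u=(\check u_1,\dots,\check u_N)$ \emph{asymptotically robust socially optimal} if
$$\Delta_N:=\frac1N\Jwo(\check u)-\frac1N\inf_{u\in(\cU_c^r)^N}\Jwo(u)\longrightarrow0\qquad\text{as }N\to\infty .$$
\end{definition}

\begin{theorem}\label{main}
Let {\rm(H1)} and {\rm(H2$'$)} hold, and let \eqref{off} and \eqref{cc} be uniquely solvable. Then the strategies \eqref{law} satisfy
$$0\les\Delta_N\les\frac cN\qquad\text{for all }N\ges1 .$$
\end{theorem}

This contains the $O(N^{-1/2})$ statement of \cite{HWY}. Condition (H3) is not used, and by Proposition \ref{wp} the solvability assumption may be omitted as well.

\subsection{An exact expansion of the social cost}

Introduce the two sampling errors
$$e=\check x^{(N)}-\E^0[\check x_1],\qquad\varepsilon=\frac1N\sum_{i=1}^N\zeta_i^0-\E^0[\zeta_1^0].$$

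\begin{proposition}\label{expand}
Under the assumptions of Theorem \ref{main}, for all $(v,s)\in(\cU_c^r)^N\times\cU_c^n$,
\begin{equation}\label{id}
\cJ(\check u+v,\hat\sigma_0+s)=\cJ(\check u,\hat\sigma_0)+L(v,s)+\cJ^0(v,s),
\end{equation}
where
$$L(v,s)=\E\int_0^T\big(\langle\varepsilon,s\rangle-\langle\Xi_1e,\xi^{(N)}\rangle\big)dt-\E\langle\Xi_1^Ge(T),\xi^{(N)}(T)\rangle .$$
\end{proposition}

\emph{Proof.} The states under $(\check u+v,\hat\sigma_0+s)$ are $\check x_i+\xi_i$. Expand the squares in $\cJ$, and note that
$$\sum_{i=1}^N\langle Q(\check x_i-\Gamma\check x^{(N)}-\eta),\xi_i-\Gamma\xi^{(N)}\rangle=\sum_{i=1}^N\langle Q\check x_i-\Xi_1\check x^{(N)}-\Xi_2,\xi_i\rangle,$$
with the analogous identity at time $T$. This gives \eqref{id} with the linear term
\begin{align*}
\frac1N\sum_{i=1}^N\E\Big[&\int_0^T\big(\langle Q\check x_i-\Xi_1\check x^{(N)}-\Xi_2,\xi_i\rangle+\langle R\check u_i,v_i\rangle-\langle R_0\hat\sigma_0,s\rangle\big)dt\\
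&+\langle G\check x_i(T)-\Xi_1^G\check x^{(N)}(T)-\Xi_2^G,\xi_i(T)\rangle\Big].
\end{align*}
On the other hand, \eqref{dual} and \eqref{rs} give
\begin{align*}
&\E\int_0^T\langle Q\check x_i-\Xi_1\hat x-\Xi_2,\xi_i\rangle dt+\E\langle G\check x_i(T)-\Xi_1^G\hat x(T)-\Xi_2^G,\xi_i(T)\rangle\\
&\qquad=\E\int_0^T\big(\langle\zeta_i^0,s\rangle-\langle R\check u_i,v_i\rangle\big)dt .
\end{align*}
Substitute this into the linear term, using $\check x^{(N)}=\hat x+e$ and $R_0\hat\sigma_0=\E^0[\zeta_1^0]$. What remains is $L(v,s)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main} in three steps}

\emph{Step 1. The linear term is small.} Given $\mathcal F_T^0$, each of $e$ and $\varepsilon$ is an average of $N$ independent centered terms. Therefore
$$\E|e(t)|^2\les\frac1N\E|\check x_1(t)|^2,\qquad\|\varepsilon\|^2\les\frac1N\|\zeta_1^0\|^2 .$$
The processes $\check x_1$ and $\zeta_1^0$ do not depend on $N$. The Cauchy--Schwarz inequality and \eqref{gron} now yield
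$$|L(v,s)|\les\frac{c_1}{\sqrt N}\big(\|v\|_N+\|s\|\big).$$

\emph{Step 2. Neither side gains much by deviating.} By \eqref{id}, Lemma \ref{coer} and Step 1, for all $v$ and $s$,
\begin{align*}
\cJ(\check u+v,\hat\sigma_0)-\cJ(\check u,\hat\sigma_0)&\ges\frac\delta2\|v\|_N^2-\frac{c_1}{\sqrt N}\|v\|_N\ges-\frac{c_1^2}{2\delta N},\\
\cJ(\check u,\hat\sigma_0+s)-\cJ(\check u,\hat\sigma_0)&\les-\frac\delta2\|s\|^2+\frac{c_1}{\sqrt N}\|s\|\les\frac{c_1^2}{2\delta N}.
\end{align*}

\emph{Step 3. Conclusion.} Let $u\in(\cU_c^r)^N$. Take the supremum over $s$ in the second inequality, and put $v=u-\check u$ in the first. Then
$$\frac1N\Jwo(\check u)\les\cJ(\check u,\hat\sigma_0)+\frac{c_1^2}{2\delta N}\les\cJ(u,\hat\sigma_0)+\frac{c_1^2}{\delta N}\les\frac1N\Jwo(u)+\frac{c_1^2}{\delta N}.$$
In particular $\Jwo(\check u)$ is finite, and the infimum over $u$ gives $\Delta_N\les c_1^2/(\delta N)$. Finally $\Delta_N\ges0$, because $\check u\in(\cU_c^r)^N$. \hfill$\Box$

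\subsection{Sharpness}

\begin{example}\label{ex}\rm
Take $n=r=1$ and $B=Q=R=R_0=\Gamma=1$, and let $A$, $C_0$, $D$, $D_0$, $G$, $\Gamma_0$, $x_0$, $\eta$, $\eta_0$ be zero. Then $\bar Q=\bar G=0$, so (H2$'$) holds, and $\hat p,\hat\beta_0,y,z,h$ vanish. The differences $x_i-x^{(N)}$ do not depend on $\sigma_0$, whence
$$\Jwo(u)=\frac12\sum_{i=1}^N\big(\|x_i-x^{(N)}\|^2+\|u_i\|^2\big).$$

(a) \emph{The order $1/N$ is attained.} Let $f=0$ and $\sigma=1$. The solution of \eqref{cc} is given by
$$k_i=\tanh(T-t)\,\check x_i,\qquad d\check x_i=-k_i\,dt+dW_i,\qquad\check u_i=-k_i .$$
The $\check u_i$ are independent, identically distributed and centered. Subtracting $\check u^{(N)}$ from every control leaves $x_i-x^{(N)}$ unchanged and lowers $\Jwo/N$ by $\frac12\|\check u^{(N)}\|^2$. Thus $\Delta_N\ges\|\check u_1\|^2/(2N)$, and $\|\check u_1\|>0$ does not depend on $N$.

(b) \emph{The adaptedness condition in} (H1) \emph{cannot be dropped.} Let $\kappa\ne0$ be smooth with compact support in $(T/2,T)$. Put $\theta=W_1(T/2)$, $\sigma=0$ and $f=\theta(\kappa-\kappa'')$. For every $i$, the equations \eqref{cc} have the $\F$-adapted solution
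$$\check x_i=-\theta\kappa',\qquad k_i=\theta\kappa,\qquad\zeta_i^0=\zeta_i=0 .$$
It is unique: for the difference $(\tilde x,\tilde k)$ of two solutions, It\^o's formula for $\tilde x\tilde k$ gives $\|\tilde k\|^2+\|\tilde x-\E^0[\tilde x]\|^2=0$. Here $\Jwo(0)=0$, whereas $\check u_i=-\theta\kappa$ gives $\Delta_N=\frac T4\int_0^T\kappa^2dt>0$ for all $N$.
\end{example}

\section{Concluding remarks}

Under (H1) and (H2$'$), the strategies of Huang, Wang and Yong are well defined by the reduced system \eqref{rs}, and their worst-case loss per agent is $O(1/N)$. The estimate follows from the identity \eqref{id} and the variance of a sample mean.

As in \cite{HWY}, the strategies are open-loop and the idiosyncratic diffusion does not depend on the state. With an extra term $Cx_i\,dW_i$, the variations $\xi_i$ caused by the adversary would differ from agent to agent. Lemma \ref{coer} would then need a new proof, and we do not treat that case.

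\begin{thebibliography}{99}\small

\bibitem{AM16} J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions, arXiv:1609.00056, 2016.

\bibitem{BB95} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach}, 2nd ed., Birkh\"auser, Boston, 1995.

\bibitem{CD15} R. Carmona and F. Delarue, Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics, \emph{Ann. Probab.}, 43 (2015), 2647--2700.

\bibitem{DL26} F. Delarue and P. Lavigne, Robust mean field control: stochastic maximum principle and variational mean field games, arXiv:2604.21641, 2026.

\bibitem{HWY} J. Huang, B.-C. Wang and J. Yong, Social optima in mean field linear-quadratic-Gaussian control with volatility uncertainty, \emph{SIAM J. Control Optim.}, 59 (2021), 825--856. Section and theorem numbers refer to arXiv:1912.06371, December 2019.

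\bibitem{HCM12} M. Huang, P. E. Caines and R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control}, 57 (2012), 1736--1751.

\bibitem{HY21} M. Huang and X. Yang, Linear quadratic mean field social optimization: asymptotic solvability and decentralized control, arXiv:2012.15468.

\bibitem{SWW21} J. Sun, H. Wang and Z. Wu, Mean-field linear-quadratic stochastic differential games, arXiv:2101.00412, 2021.

\bibitem{SY14} J. Sun and J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points, \emph{SIAM J. Control Optim.}, 52 (2014), 4082--4121.

\bibitem{WHZ21} B.-C. Wang, J. Huang and J.-F. Zhang, Social optima in robust mean field LQG control: from finite to infinite horizon, \emph{IEEE Trans. Automat. Control}, 66 (2021); arXiv:1908.01122.

\bibitem{WL20} B.-C. Wang and Y. Liang, Robust mean field social control problems with applications in analysis of opinion dynamics, arXiv:2002.12040, 2020.

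\bibitem{XWH21} T. Xie, B.-C. Wang and J. Huang, Robust linear quadratic mean field social control: a direct approach, \emph{ESAIM Control Optim. Calc. Var.}, 27 (2021), article 20.

\bibitem{X08} J. Xiong, \emph{An Introduction to Stochastic Filtering Theory}, Oxford University Press, Oxford, 2008.

\bibitem{YZ99} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\end{thebibliography}

\end{document}
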